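\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\allowdisplaybreaks

\def\bv{\mathbf{v}}
\def\bs{\mathbf{s}}
\def\bx{\mathbf{x}}
\def\bu{\mathbf{u}}
\def\bz{\mathbf{z}}
\def\be{\mathbf{e}}
\def\bg{\mathbf{g}}
\def\bh{\mathbf{h}}
\def\bG{\mathbf{G}}
\def\btheta{\boldsymbol{\theta}}
\def\bgamma{\boldsymbol{\gamma}}
\def\bomega{\boldsymbol{\omega}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\calE{\mathcal{E}}
\def\calL{\mathcal{L}}
\def\calM{\mathcal{M}}
\def\calP{\mathcal{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\sinc}{sinc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Minimax Sensing Floor of Edge Learning\\ under Unknown Signal-Dependent Noise}
\author{Claude}
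\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recent convergence bounds for federated learning from sensed data require Gaussian noise that is independent of the signal and leaves the gradient unbiased. We remove all three requirements and determine the resulting sensing floor up to absolute constants. Let $\kappa_j$ bound the $L^j$ norm of the sensitivity-weighted noise energy at the best sensor setting. With $d_u$ features, $K$ power levels, and $D$ samples, the minimax floor of a device is $(\kappa_1^{-1/2}+d_u^{-1}\sum_{j\le R}\kappa_j^{-1/2})^{-2}$, where $R=\min\{K,\lceil\ln D\rceil\}$. Federated averaging attains it by varying the sensing power and giving the samples signed weights, without knowing the noise law. No adaptive choice of modality and power does better. The floor can be driven to zero exactly when the number of power levels is unbounded and Carleman's series $\sum_j\kappa_j^{-1/2}$ diverges.
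\end{abstract}

\section{Introduction}
In federated learning (FL) at the network edge~\cite{McMahan}, each device acquires its training data with its own sensors. Measurement errors stay in the stored samples and enter every gradient computed from them. A basic design question is how much of the resulting training error can be avoided.

Karbalayghareh, Love, and Brinton~\cite[Thm.~1]{KLB} give a non-convex convergence bound for FL on accumulating datasets. Its sensing floor depends on the alignment $\mathrm{tr}(\bG\bSigma)$ of the noise covariance $\bSigma$ with a loss-sensitivity matrix $\bG$. The theorem assumes signal-independent Gaussian noise and, as a first-order approximation, unbiased noisy gradients. The journal version~\cite{KLBjournal} keeps these assumptions and leaves signal-dependent noise to future work. Unbiasedness is a severe restriction: imposed exactly, alongside the other assumptions of~\cite{KLB}, it forces the noise to have no effect on the gradients (Proposition~\ref{prop:rigid}). Moreover, the necessary condition in~\cite[Thm.~2]{KLB} limits only what the upper bound can certify.

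This paper treats noise with an arbitrary unknown law, which may depend on the signal and bias the gradient. Theorem~\ref{thm:upper} is a convergence bound in which the alignment coefficient is replaced by a sum over higher-order alignments, and in which every other term can be made to vanish. Theorem~\ref{thm:lower} is a converse for all sensing and training schemes. The two floors agree up to absolute constants for every moment sequence, feature dimension, number of power levels, and collection of modalities.

The closest literature falls into three groups. \emph{Sensing-aware FL} optimizes sample counts or sensing quality through convergence upper bounds~\cite{Liang,Wen,Jiang}, and \cite{Jiang} points out the gradient bias of low-quality samples. \emph{Deconvolution} gives logarithmic minimax rates for known Gaussian noise~\cite{CarrollHall,Fan,Dedecker} and handles unknown noise observed at two scales~\cite{Meister}, in both cases for noise independent of the signal. \emph{Random coefficient regression}~\cite{BeranHall} contains our observation model, with the noise amplitude as the regressor. There, identification from a bounded range of regressors is known to hinge on moment determinacy~\cite{Masten}, and minimax rates are known for smooth joint densities under particular tail conditions~\cite{Gaillac}. What we add is the two-sided quantitative law and its attainment within FL. The idea of extrapolating from amplified noise to zero noise is due to earlier work, notably simulation-extrapolation~\cite{Cook} and quantum error mitigation~\cite{Temme}.

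As in~\cite{KLB}, all communication links are taken to be ideal. Throughout, $c$ and $C$ denote positive absolute constants.

\section{System Model}
A server trains a model $\btheta\in\R^d$ with $N$ devices in rounds $t=0,\ldots,T-1$, starting from a fixed $\btheta_0$. In round $t$, device $n$ senses a prescribed number $\overline D_{n,t}\le\overline D^{\max}$ of new samples and then holds $D_{n,t}=\sum_{\ell\le t}\overline D_{n,\ell}$ samples. Put $D_t=\sum_nD_{n,t}$, $w_{n,t}=D_{n,t}/D_t$, and $D=D_{T-1}$.

Each sample of device $n$ originates from a clean signal $\bs\sim\calP_n$ in $\R^{d_u}$. It may also carry a noise-free label on which the loss $f$ depends, and we omit the label from the notation. Following~\cite{KLBjournal}, the objective is
\begin{align}
F_t(\btheta)\triangleq\frac1{D_t}\sum_{\bs}f(\btheta,\bs),\label{eq:objective}
\end{align}
where the sum runs over the clean signals of all samples sensed up to round $t$. The performance measure is
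\begin{align}
\mathcal G_T\triangleq\frac1T\sum_{t=0}^{T-1}\E\|\nabla F_t(\btheta_t)\|^2.
\end{align}

In our scheme, a device stores each observation $\bx$ together with a random dither $\bz$ and a real weight $\alpha$, both specified in Section~\ref{sec:perturbation}. Its training loss is
\begin{align}
\widetilde F_{n,t}(\btheta)\triangleq\frac1{D_{n,t}}\sum_{(\bx,\bz,\alpha)}\alpha f(\btheta,\bx+\bz).
\end{align}
Starting from $\btheta_t$, it takes $\tau$ stochastic gradient descent (SGD) steps of size $\eta$ on $\widetilde F_{n,t}$. Each step uses a uniformly drawn mini-batch of $B\le D_{n,0}$ stored samples. The server averages the local models with weights $w_{n,t}$ to obtain $\btheta_{t+1}$. The choice $\alpha=1$, $\bz=\mathbf 0$ gives the algorithm of~\cite{KLB}.

\subsection{Sensing Model}
Device $n$ chooses a modality $m$ from a finite set $\calM_n$, a resolution $q$ from a finite set with largest element $q_n^{\max}$, and a power $p\in(0,P_n^{s,\max}]$. It observes
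\begin{align}
\bx=\bs+\bv/\sqrt{pq}.\label{eq:sensing}
\end{align}
For each sample, $(\bs,\bv)$ is drawn afresh from an unknown joint law. This law depends on $(n,m)$ but not on $(p,q)$, and its first marginal is $\calP_n$. We call
\[
\varepsilon=\sqrt{P_n^{s,\max}q_n^{\max}/(pq)}\ \ge1
\]
the \emph{level} of the observation. A \emph{$K$-level scheme} fixes in advance a set of at most $K$ levels for each device and modality. The case $K=\infty$ allows all levels.

\begin{remark}
The model of~\cite{KLB} is the case in which $\bv\sim\mathcal N(\mathbf 0,\bSigma_n^{(m)})$ is independent of $\bs$. Model~\eqref{eq:sensing} also covers signal-dependent covariances, multiplicative noise, and noise with nonzero mean. It requires only that power and resolution act by rescaling the noise.
\end{remark}

\section{Convergence Analysis}
Four assumptions are used.
\begin{enumerate}[leftmargin=*,label=\emph{A\arabic*.}]
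\item \emph{Smoothness:} For every $\bu$, the gradient $\nabla f(\cdot,\bu)$ with respect to $\btheta$ is $L$-Lipschitz.
\item \emph{Bounded loss:} The values of $f$ lie in an interval of length $\Delta_F$. With A1, this gives $\|\nabla f\|\le G\triangleq\sqrt{2L\Delta_F}$.
\item \emph{Gradient sensitivity:} For a known $\bG\succ0$ and all $\btheta,\bu,\bu'$,
\[
\|\nabla f(\btheta,\bu)-\nabla f(\btheta,\bu')\|^2\le(\bu-\bu')^\top\bG(\bu-\bu').
\]
\item \emph{Noise moments:} There are known finite numbers $0<\kappa_{n,1}^{(m)}\le\kappa_{n,2}^{(m)}\le\cdots$ such that
\[
\bigl(\E[(\bv^\top\bG\bv)^j]\bigr)^{1/j}\le\kappa_{n,j}^{(m)},\qquad j\ge1.
\]
\end{enumerate}
A2 is a per-sample form of the bounded-range assumption of~\cite{KLB}. A3 is the cross-Jacobian bound offered there to justify the sensitivity assumption. For centered noise, $\E[\bv^\top\bG\bv]=\mathrm{tr}(\bG\bSigma)$, so $\kappa_{n,1}^{(m)}$ plays the role of the alignment coefficient.

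We make no unbiasedness assumption. The following consequence of the Choquet--Deny argument~\cite{Choquet} explains why.

\begin{proposition}\label{prop:rigid}
In the Gaussian model of~\cite{KLB}, suppose that A1 holds, that the loss on the noisy data is bounded in $\btheta$, and that $\E[\nabla f(\btheta,\bx)\mid\bs]=\nabla f(\btheta,\bs)$ for all $\btheta$ and all $\bs\in\R^{d_u}$. Then almost surely $\nabla f(\cdot,\bx)=\nabla f(\cdot,\bs)$ for every sample.
\end{proposition}
\begin{proof}
Let $\mathbf C$ be the covariance of $\bx-\bs$. By A1, $\phi(\bu)=\nabla f(\btheta,\bu)-\nabla f(\btheta_0,\bu)$ is bounded. It is invariant under convolution with $\mathcal N(\mathbf0,\mathbf C)$, and hence with $\mathcal N(\mathbf0,i\mathbf C)$ for every integer $i\ge1$. If $\bu-\bu'$ lies in the range of $\mathbf C$, the total variation distance between $\mathcal N(\bu,i\mathbf C)$ and $\mathcal N(\bu',i\mathbf C)$ tends to zero, so $\phi(\bu)=\phi(\bu')$.

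The noise therefore shifts each sample gradient by a vector that does not depend on $\btheta$. Given the signals, these shifts are independent and centered. Two noise realizations yield losses whose difference is affine and bounded, so the sum of the shifts is almost surely constant. By independence each shift is constant, and hence zero.
\end{proof}

In particular, $\mathcal G_T$ coincides with the quantity bounded in~\cite[Thm.~1]{KLB} when the hypotheses of that theorem hold exactly.

From now on we change feature coordinates so that $\bG=\mathbf I$, and rescale $\bv$ so that $\bx=\bs+\varepsilon\bv$. Suppressing $(n,m)$, A4 becomes
\begin{align}
\E\|\bv\|^{2j}\le r_j^{2j},\qquad r_j^2\triangleq\frac{\kappa_{n,j}^{(m)}}{P_n^{s,\max}q_n^{\max}}.\label{eq:moments}
\end{align}
For an integer $R\ge1$, define the device bias and the sensing floor by
\begin{align}
b_n(R)&\triangleq\min_{m\in\calM_n}\biggl(\frac1{r_1}+\frac1{d_u}\sum_{j=1}^R\frac1{r_j}\biggr)^{-1},\label{eq:b}\\
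\calE_t^s(R)&\triangleq\biggl(\sum_{n=1}^Nw_{n,t}\,b_n(R)\biggr)^2.\label{eq:floor}
\end{align}

\subsection{Perturbation Decomposition}\label{sec:perturbation}
Let $\bh_t(\btheta)=\sum_nw_{n,t}\nabla\widetilde F_{n,t}(\btheta)-\nabla F_t(\btheta)$, and let $\bar\bh_t(\btheta)$ be its expectation at a deterministic $\btheta$. The update can be written as
\begin{align}
\btheta_{t+1}=\btheta_t-\eta\tau\bigl(\nabla F_t(\btheta_t)+\bgamma_t^s+\bgamma_t^r+\bgamma_t^c+\be_t\bigr).\label{eq:update}
\end{align}
Here $\bgamma_t^s=\bar\bh_t(\btheta_t)$ is the sensing bias, and $\bgamma_t^r=\bh_t(\btheta_t)-\bar\bh_t(\btheta_t)$ comes from reusing a finite dataset. The term $\bgamma_t^c$ is the change in $\nabla\widetilde F_{n,t}$ between $\btheta_t$ and the local iterates, and $\be_t$ is the mini-batch error. Both are averaged over the local steps and, with weights $w_{n,t}$, over the devices.

\subsubsection{Sensing bias}
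We first construct band-limited densities with prescribed moments, using a radial version of Ingham's product~\cite{Ingham}. Write $\widehat V(\bomega)=\int e^{-\ii\bomega^\top\bv}V(d\bv)$, and let $\mathsf v$ be the volume of the unit ball of $\R^{d_u}$.

\begin{lemma}\label{lem:kernel}
Let $\beta_1\ge\cdots\ge\beta_S>0$ and $W\ge\max\{d_u\beta_1,\sum_j\beta_j\}$. There is a radial probability density $V$ on $\R^{d_u}$ such that $\widehat V(\bomega)=0$ for $\|\bomega\|\ge12W$ and $\int\|\bv\|^{2j}dV\le\beta_j^{-2j}$ for $1\le j\le S$.
\end{lemma}
\begin{proof}
Put $\beta_0=W/d_u\ge\beta_1$, $\sinc y=(\sin y)/y$, and
\[
U(\bv)=\sinc^{2d_u}(\beta_0\|\bv\|)\prod_{j=1}^S\sinc^2(\beta_j\|\bv\|).
\]
The function $\sinc(\beta\|\bv\|)$ extends to an entire function bounded by $e^{\beta\|\mathrm{Im}\,\bv\|}$. By the Paley--Wiener--Schwartz theorem, the integrable function $U$ has $\widehat U(\bomega)=0$ for $\|\bomega\|\ge4W$.

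Since $\sinc^2y\ge e^{-y/2}$ on $[0,1]$, we have $U\ge e^{-d_u}$ for $\|\bv\|\le1/\beta_0$. Thus $\int U\ge\mathsf v(e\beta_0)^{-d_u}$. From $|\sinc y|\le\min\{1,1/y\}$ we get $\|\bv\|^{2j}U(\bv)\le\beta_j^{-2j}(\beta_0\|\bv\|)^{-2d_u}$, so
\[
\int_{\|\bv\|>e/\beta_0}\|\bv\|^{2j}U\le\beta_j^{-2j}\,\mathsf v(e\beta_0)^{-d_u}.
\]
The moment of order $2j$ of $U/\int U$ is therefore at most $(e/\beta_0)^{2j}+\beta_j^{-2j}\le(3/\beta_j)^{2j}$. Dividing the random vector by $3$ gives $V$.
\end{proof}

The next lemma recovers a clean expectation from observations at several levels. Its proof turns Bang's propagation argument for quasi-analytic functions~\cite{Bang} into a linear formula with controlled coefficients.

\begin{lemma}\label{lem:extra}
Given $(r_j)$ and $R$, there are $k\le R$ levels $\varepsilon_l\in[1,3/2]$, real coefficients $a_l$ with $\sum_l|a_l|\le e^{6R}$, and an independent dither $\bz$ with the following property. For every law of $(\bs,\bv)$ satisfying~\eqref{eq:moments} and every bounded $1$-Lipschitz map $\bg$, which may depend on the label,
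\begin{align}
\Bigl\|\sum_la_l\,\E\bg(\bs+\varepsilon_l\bv+\bz)-\E\bg(\bs)\Bigr\|\le\frac{Cd_u}{\sum_{j\le R}1/r_j}.\label{eq:extra}
\end{align}
\end{lemma}
\begin{proof}
\emph{Step 1: parameters.} Let $M_j$ be the supremum of $\E\|\bv\|^j$ over all laws satisfying~\eqref{eq:moments}. Then $M_0=1$ and $0<M_j\le r_j^j$. By Cauchy--Schwarz, $M_j^2\le M_{j-1}M_{j+1}$, so the ratios $h_j=M_j/M_{j-1}$ are nondecreasing. Carleman's inequality, $\sum_{j\le R}(y_1\cdots y_j)^{1/j}\le e\sum_{j\le R}y_j$ for $y_j\ge0$, gives $\sum_{j\le R}1/r_j\le e\sum_{j\le R}1/h_j$.

Let $k$ maximize $j^2/h_j$ over $1\le j\le R$. Then $h_k/h_j\le(k/j)^2$ for all $j\le R$, and consequently
\[
\sum_{k<j\le R}\frac1{h_j}\le\frac k{h_k}\le\sum_{j\le k}\frac1{h_j}.
\]
Set $J=\lceil k/2\rceil$ and $\lambda=\frac13\sum_{j\le J}1/h_j$. By monotonicity $\sum_{j\le k}1/h_j\le6\lambda$, so
\begin{align}
\lambda\ge\frac1{12e}\sum_{j\le R}\frac1{r_j},\qquad\frac k{h_k}\le6\lambda.\label{eq:lambda}
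\end{align}
The levels are $\varepsilon_l=1+l\vartheta$ for $0\le l<k$, where $\vartheta=1/(12\lambda h_k)$. By~\eqref{eq:lambda}, $k\vartheta\le1/2$.

\emph{Step 2: the formula.} Put $\sigma_j=\sum_{i\le j}1/(3\lambda h_i)$, so that $\sigma_0=0$ and $\sigma_J=1$. Given $\Psi:\R\to\R$, let $\Pi_{J+1}$ be the polynomial of degree less than $k$ that interpolates $\Psi$ at the levels. For $j=J,\ldots,1$, let $\Pi_j$ be the Taylor polynomial of $\Pi_{j+1}$ at $\sigma_j$ of order $j-1$. The constant $\Pi_1$ is linear in the interpolated values, and we define $a_l$ by $\Pi_1=\sum_la_l\Psi(\varepsilon_l)$.

For a smooth function $\phi$, write
\[
\|\phi\|_{j,\sigma}=\max_{0\le i<j}\frac{|\phi^{(i)}(\sigma)|}{(2\lambda)^iM_i}.
\]
Suppose $\|\phi\|_{j,\sigma_j}\le y$ and $\sup|\phi^{(j)}|\le y(2\lambda)^jM_j$. For $i<j$, Taylor's formula and $M_l\le M_ih_j^{l-i}$ ($i\le l\le j$) give
\[
|\phi^{(i)}(\sigma_{j-1})|\le\sum_{l=i}^j\frac{y(2\lambda)^lM_l}{(l-i)!\,(3\lambda h_j)^{l-i}}\le e^{2/3}y(2\lambda)^iM_i.
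\]
Under these two conditions, therefore,
\begin{align}
\|\phi\|_{j,\sigma_{j-1}}\le2y.\label{eq:step}
\end{align}

\emph{Step 3: accuracy.} Suppose $\sup|\Psi^{(j)}|\le\lambda^jM_j$ for $1\le j\le k$. We claim that
\begin{align}
\|\Psi-\Pi_j\|_{j,\sigma_j}\le2^{-j},\qquad j=J,\ldots,1.\label{eq:induction}
\end{align}
Let $i<J$, so that $k-i\ge k/2$. By Rolle's theorem, $(\Psi-\Pi_{J+1})^{(i)}$ has $k-i$ distinct zeros in $[1,1+k\vartheta]$. The interpolation remainder formula bounds its absolute value at $1$ by
\[
\lambda^kM_k\frac{(k\vartheta)^{k-i}}{(k-i)!}\le\lambda^iM_i\frac{(k/12)^{k-i}}{(k-i)!}\le\lambda^iM_i\Bigl(\frac e6\Bigr)^{k-i}.
\]
Since $e/6<1/2$, this proves~\eqref{eq:induction} for $j=J$.

If~\eqref{eq:induction} holds for $j$, then~\eqref{eq:step} applies to $\Psi-\Pi_j$ with $y=2^{-j}$, because $\Pi_j^{(j)}=0$. For $j\ge2$ this gives~\eqref{eq:induction} for $j-1$, since $\Pi_{j-1}$ and $\Pi_j$ have the same derivatives of order less than $j-1$ at $\sigma_{j-1}$. For $j=1$ it gives
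\begin{align}
\Bigl|\Psi(0)-\sum_la_l\Psi(\varepsilon_l)\Bigr|\le1.\label{eq:accuracy}
\end{align}

\emph{Step 4: size of the coefficients.} Suppose instead that $|\Psi(\varepsilon_l)|\le1$ for all $l$. On the complex disk of radius $k\vartheta$ about $1$, Newton's forward-difference formula gives
\[
|\Pi_{J+1}|\le\sum_{l<k}2^l\binom{k+l-1}l\le8^k.
\]
For $i<J$, Cauchy's estimate and $i!\le k^i$ give $|\Pi_{J+1}^{(i)}(1)|\le8^k(12\lambda h_k)^i$. Also $h_k^i/M_i\le(k^i/i!)^2\le e^{2k}$. Hence $\|\Pi_J\|_{J,1}\le8^k6^{k/2}e^{2k}$. Applying~\eqref{eq:step} to $\Pi_J,\ldots,\Pi_1$ in turn yields $|\Pi_1|\le(16\sqrt6\,e^2)^k\le e^{6k}$. Thus $\sum_l|a_l|\le e^{6R}$.

\emph{Step 5: the dither.} Draw $\bz$ from the density of Lemma~\ref{lem:kernel} with $S=1$, $W=\lambda/12$, and $\beta_1=W/d_u$. Then $\E\|\bz\|\le12d_u/\lambda$. For a unit vector $\mathbf y$, put $\bar g(\bu)=\E_{\bz}[\mathbf y^\top\bg(\bu+\bz)]$. The directional derivative $\partial_\bv\bar g$ is bounded by $\|\bv\|$, and its spectrum lies in the ball of radius $\lambda$. By Bernstein's inequality~\cite{Boas}, applying $\partial_\bv$ to a bounded function with such a spectrum multiplies its supremum norm by at most $\lambda\|\bv\|$. Hence $|\partial_\bv^j\bar g|\le\lambda^{j-1}\|\bv\|^j$ for $j\ge1$.

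It follows that $\Psi(\varepsilon)=\lambda\E\bar g(\bs+\varepsilon\bv)$ satisfies the hypothesis of Step~3, whatever the dependence among $\bs$, $\bv$, and the label. By~\eqref{eq:accuracy}, and since $\mathbf y$ is arbitrary, the left side of~\eqref{eq:extra} is at most $1/\lambda+\E\|\bz\|\le13d_u/\lambda$. Now use~\eqref{eq:lambda}.
\end{proof}

\emph{The order-$R$ scheme.} Device $n$ uses resolution $q_n^{\max}$ and a modality attaining~\eqref{eq:b}. If $\sum_{j\le R}1/r_j\le d_u/r_1$, it senses at full power with $\alpha=1$ and $\bz=\mathbf0$. By A3, its gradient bias is then at most $r_1\le2b_n(R)$.

Otherwise it uses Lemma~\ref{lem:extra}. Independently in each round, it draws $l$ with probability proportional to $|a_l|$ and senses at power $P_n^{s,\max}/\varepsilon_l^2$. Each new sample receives an independent dither and the weight $\alpha=\mathrm{sign}(a_l)\sum_i|a_i|$. By~\eqref{eq:extra} with $\bg=\nabla f(\btheta,\cdot)$, the bias is at most $Cb_n(R)$ at every $\btheta$.

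In both cases $|\alpha|\le A\triangleq e^{6R}$. Averaging over devices gives
\begin{align}
\|\bgamma_t^s\|^2\le C\,\calE_t^s(R).\label{eq:bias}
\end{align}

\subsubsection{Sample reuse}
The iterate $\btheta_t$ depends on the stored data, so we bound $\bh_t-\bar\bh_t$ uniformly by a standard covering argument (cf.~\cite{Mei}). At a fixed $\btheta$, the vector $\bh_t(\btheta)$ is a sum of independent terms indexed by $(n,\ell)$, with norms at most $2AG\overline D_{n,\ell}/D_t$. Put $y_t^2=4A^2G^2\overline D^{\max}/D_t$. Then $\|\bh_t(\btheta)-\bar\bh_t(\btheta)\|$ has mean at most $y_t$. By McDiarmid's inequality, it exceeds $(1+x)y_t$ with probability at most $e^{-x^2/2}$.

For $\eta\tau\le1/(2L)$, all iterates lie within $TAG/(2L)$ of $\btheta_0$. This ball has a $G/(LD_t)$-net with at most $(2ATD_t)^d$ points, and $\bh_t-\bar\bh_t$ is $4AL$-Lipschitz. A union bound over the net gives $\E\|\bgamma_t^r\|^2\le C\calE_t^r$, where
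\begin{align}
\calE_t^r\triangleq A^2G^2\,\overline D^{\max}\,\frac{d\ln(2ATD_t)}{D_t}.\label{eq:reuse}
\end{align}

\subsubsection{Mini-batches and local steps}
Local iterates stay within $\eta\tau AG$ of $\btheta_t$, and $\widetilde F_{n,t}$ is $AL$-smooth. Thus $\|\bgamma_t^c\|\le A^2LG\eta\tau$. Given the data and $\btheta_t$, the mini-batch errors are orthogonal martingale differences with second moments at most $A^2G^2/B$. Hence $\be_t$ is conditionally centered, and $3\E\|\bgamma_t^c\|^2+2L\eta\tau\E\|\be_t\|^2$ is at most
\begin{align}
\calE_t^c\triangleq3A^4L^2G^2\eta^2\tau^2+\frac{2L\eta A^2G^2}B\sum_nw_{n,t}^2.\label{eq:comp}
\end{align}

\subsubsection{Dataset drift}
By A2, for every $\btheta$,
\begin{align}
F_{t+1}(\btheta)-F_t(\btheta)\le\Delta_F\frac{D_{t+1}-D_t}{D_{t+1}}\le\Delta_F\ln\frac{D_{t+1}}{D_t}.\label{eq:drift}
\end{align}

\subsection{Main Convergence Result}

\begin{theorem}\label{thm:upper}
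Assume A1--A4, and let $R\ge1$ and $0<\eta\tau\le1/(2L)$. The order-$R$ scheme uses at most $R$ powers per device, all in $[\frac49P_n^{s,\max},P_n^{s,\max}]$, and satisfies
\begin{align}
\mathcal G_T\le{}&\frac{2\Delta_F\bigl(1+\ln(D/D_0)\bigr)}{\eta\tau T}+\frac1T\sum_{t=0}^{T-1}\bigl(\calE_t^c+C\calE_t^r\bigr)\notag\\
&+\frac CT\sum_{t=0}^{T-1}\calE_t^s(R).\label{eq:main}
\end{align}
\end{theorem}
\begin{proof}
We use the usual descent argument for local SGD~\cite{Yu}. Let $\bg_t=\nabla F_t(\btheta_t)+\bgamma_t^s+\bgamma_t^r+\bgamma_t^c$. By A1, \eqref{eq:update}, and the centering of $\be_t$,
\begin{align*}
\E F_t(\btheta_{t+1})\le{}&\E F_t(\btheta_t)-\eta\tau\E[\nabla F_t(\btheta_t)^\top\bg_t]\\
&+L\eta^2\tau^2\bigl(\E\|\bg_t\|^2+\E\|\be_t\|^2\bigr).
\end{align*}
Expand the inner product by $2\mathbf a^\top\mathbf b=\|\mathbf a\|^2+\|\mathbf b\|^2-\|\mathbf a-\mathbf b\|^2$. Because $L\eta\tau\le1/2$, the coefficient of $\E\|\bg_t\|^2$ is nonpositive. Therefore
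\begin{align*}
\E\|\nabla F_t(\btheta_t)\|^2\le{}&\frac2{\eta\tau}\E[F_t(\btheta_t)-F_t(\btheta_{t+1})]\\
&+\E\|\bgamma_t^s+\bgamma_t^r+\bgamma_t^c\|^2+2L\eta\tau\E\|\be_t\|^2.
\end{align*}
By~\eqref{eq:bias}--\eqref{eq:comp}, the second line is at most $\calE_t^c+C\calE_t^r+C\calE_t^s(R)$. By~\eqref{eq:drift} and A2, the differences $F_t(\btheta_t)-F_t(\btheta_{t+1})$ sum to at most $\Delta_F(1+\ln(D/D_0))$. Averaging over $t$ proves~\eqref{eq:main}.
\end{proof}

\begin{remark}
For every stepsize, the bound of~\cite[Thm.~1]{KLB} is at least $8\Gamma^2+8\sigma_B^2/(\tau B)$, where $\Gamma$ and $\sigma_B$ are its heterogeneity and mini-batch constants. No such term persists in~\eqref{eq:main}. In the situation of Proposition~\ref{prop:rigid}, the unmodified algorithm has $\bh_t=\mathbf0$, and the same proof gives~\eqref{eq:main} with $A=1$ and without $\calE_t^r$ and $\calE_t^s$.
\end{remark}

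\subsection{Tightness of the Sensing Floor}
The converse allows a scheme to choose the modality and level of each sample adaptively. Each $\btheta_t$ may be any randomized function of the loss and of all observations. We use two classical results.

\emph{Tur\'an--Nazarov inequality~\cite{Nazarov}.} There is an absolute constant $C_2\ge1$ such that, if $\phi(y)$ is a linear combination of at most $K+1$ exponentials $e^{\ii\xi y}$ with $\xi\in\R$, then for $\rho'\ge\rho>0$,
\begin{align}
\max_{|y|\le\rho'}|\phi(y)|\le(C_2\rho'/\rho)^K\max_{|y|\le\rho}|\phi(y)|.\label{eq:turan}
\end{align}

\emph{Minkowski--Hlawka theorem~\cite{Hlawka}.} For every $\lambda>0$, some lattice in $\R^{d_u}$ has minimum distance at least $\lambda$ and covolume at most $\mathsf v\lambda^{d_u}$.

\begin{theorem}\label{thm:lower}
Let $1\le K\le\infty$ and $R^\star=\min\{K,\lceil\ln D\rceil\}$. Suppose $D_{n,0}\ge128$ and $b_n(R^\star)^2\le L\Delta_F$ for all $n$. For every $K$-level scheme, there are a loss and sensing laws satisfying A1--A4 for which
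\begin{align}
\mathcal G_T\ge\frac cT\sum_{t=0}^{T-1}\calE_t^s(R^\star).\label{eq:converse}
\end{align}
If $K\ge\lceil\ln D\rceil$, this remains true when the noise is centered, is independent of the signal, and has a law known to the scheme.
\end{theorem}
\begin{proof}
We construct two hypotheses that produce nearly the same observations but have different stationary points. The signals differ by a lattice pattern that the noise erases, as in lattice smoothing~\cite{Micciancio}.

In Steps 1--3, fix a device $n$ and put
\begin{gather*}
R=R^\star,\qquad S=R+d_u,\qquad\Omega=d_u/b_n(R),\\
\lambda=48C_0\Omega,\qquad\chi=\frac{d_u}{11\lambda},\qquad\rho=\frac S{10\Omega}.
\end{gather*}
The absolute constant $C_0\ge10$ is chosen in Step~2. By~\eqref{eq:b}, every modality of the device satisfies
\begin{align}
\frac{d_u}{r_1}\le\Omega,\qquad\frac j{r_j}\le\sum_{i\le S}\frac1{r_i}\le\Omega\quad(j\le S).\label{eq:Omega}
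\end{align}

\emph{Step 1: the signals.} Let $\Lambda^*$ be a Minkowski--Hlawka lattice for $\lambda$, and let $\Lambda=\{\bs:\bomega^\top\bs\in2\pi\mathbb Z\ \text{for all }\bomega\in\Lambda^*\}$. The covolume of $\Lambda$ is at least $(2\pi/\lambda)^{d_u}/\mathsf v$. Since $\mathsf v^2\le(2\pi e/d_u)^{d_u}$, the fraction of the torus $\R^{d_u}/\Lambda$ within distance $\chi$ of the origin is at most $(e\chi\lambda/d_u)^{d_u}\le1/4$. Thus the $1$-Lipschitz periodic function
\[
g_n(\bs)=\min\{\mathrm{dist}(\bs,\Lambda),\chi\}
\]
has mean $\bar g_n\ge3\chi/4$ under the uniform law on the torus.

Let $\psi$ be the density, relative to that uniform law, of $\mathcal N(\mathbf0,\chi^2\mathbf I/(16d_u))$ reduced modulo $\Lambda$. Under $\psi$, the mean of $g_n$ is at most $\chi/4$. Its Fourier series is
\[
\psi(\bs)=\sum_{\bomega\in\Lambda^*}c_{\bomega}e^{\ii\bomega^\top\bs},\qquad c_{\bomega}=\exp\Bigl(-\frac{d_u\|\bomega\|^2}{3872\lambda^2}\Bigr).
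\]
By a packing argument, at most $(2i+3)^{d_u}$ points of $\Lambda^*$ have norm below $(i+1)\lambda$. Hence $\sum_{\bomega}c_{\bomega}\le C_1^{d_u}$, where $C_1=\sum_{i\ge0}(2i+3)e^{-i^2/3872}$.

Let $\Phi$ be a probability density with $\widehat\Phi(\bomega)=0$ for $\|\bomega\|\ge\lambda/4$. Lemma~\ref{lem:kernel} provides one, and spreading it out by dilation preserves this property. Modulo $\Lambda$, the law $\Phi$ is exactly uniform. The signal densities under hypotheses $0$ and $1$ are
\[
\calP_n^0=\Phi,\qquad\calP_n^1=\Phi\,(1+\psi)/2.
\]
The mean of $\bar g_n-g_n$ is zero under $\calP_n^0$. Its mean $\gamma_n$ under $\calP_n^1$ satisfies
\begin{align}
\chi/4\le\gamma_n\le\chi.\label{eq:gap}
\end{align}

\emph{Step 2: the noise marginal.} Fix a modality, with level set $\calL$. Apply Lemma~\ref{lem:kernel} with $\beta_j=C_0(1/r_j+\Omega/S)$ for $j\le S$ and $W=2C_0\Omega$, as~\eqref{eq:Omega} permits. The resulting law $V$ has $\widehat V(\bomega)=0$ for $\|\bomega\|\ge\lambda/2$. Its moment of order $2j$ is at most $(r_j/C_0)^{2j}$ for $j\le S$, and its moment of order $2S$ is also at most $(10\rho/C_0)^{2S}$.

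Let $V^{\rm in}$ and $V^{\rm out}$ be the restrictions of $V$ to $\|\bv\|\le\rho$ and $\|\bv\|>\rho$. Then
\begin{align}
\int\Bigl(\frac{C_2\|\bv\|}\rho\Bigr)^RdV^{\rm out}\le\zeta\triangleq\Bigl(\frac{100C_2}{C_0^2}\Bigr)^S.\label{eq:tail}
\end{align}
Choose $C_0$ with $100C_1C_2/C_0^2\le e^{-2}/8$, so that $C_1^{d_u}\zeta\le e^{-2S}/8$.

For each nonzero $\bomega\in\Lambda^*$, we define a complex measure $\nu_{\bomega}$ on $\{\|\bv\|\le\rho\}$ with total variation at most $\zeta$. If $K\ge\lceil\ln D\rceil$, take $\nu_{\bomega}=0$. Otherwise $K=R$. On the span of the functions $e^{-\ii\varepsilon\|\bomega\|y}$, $\varepsilon\in\calL\cup\{0\}$, consider the functional
\[
\phi\mapsto\int\phi(\bomega^\top\bv/\|\bomega\|)\,dV^{\rm out}.
\]
By~\eqref{eq:turan} and~\eqref{eq:tail}, it is bounded by $\zeta\max_{|y|\le\rho}|\phi(y)|$. The Hahn--Banach and Riesz theorems represent it by a measure on $[-\rho,\rho]$ of total variation at most $\zeta$. Let $\nu_{\bomega}$ be the image of this measure under $y\mapsto y\bomega/\|\bomega\|$. In this case
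\begin{align}
\int e^{-\ii\varepsilon\bomega^\top\bv}d(V^{\rm in}+\nu_{\bomega})=\widehat V(\varepsilon\bomega)=\begin{cases}1,&\varepsilon=0,\\0,&\varepsilon\in\calL.\end{cases}\label{eq:cancel}
\end{align}

In both cases let $\mu_0=V^{\rm in}+\sum_{\bomega\ne\mathbf0}c_{\bomega}|\nu_{\bomega}|$. Its mass lies in $[1/2,2]$. Let $\mu$ be $\mu_0$ normalized to a probability law. For $j\le S$, the inequality $e^{-2S}S^{2j}\le j^{2j}$ and~\eqref{eq:Omega} give
\[
\int\|\bv\|^{2j}d\mu\le2\Bigl(\frac{r_j}{C_0}\Bigr)^{2j}+2e^{-2S}\rho^{2j}\le4\Bigl(\frac{r_j}{10}\Bigr)^{2j}.
\]
For $j>S$, we have $\|\bv\|\le\rho\le r_S\le r_j$ on the support of $\mu$. Hence $\mu$ satisfies~\eqref{eq:moments}.

\emph{Step 3: indistinguishability.} We couple each signal law with $\mu$ so that, at every allowed level, the two laws of $\bx=\bs+\varepsilon\bv$ are within $1/(4D)$ in total variation.

If $K\ge\lceil\ln D\rceil$, take $\bv\sim\mu$ independent of $\bs$ under both hypotheses. This noise is radial and hence centered. The Fourier transform of $\calP_n^1-\calP_n^0$ is $\frac12\sum_{\bomega\ne\mathbf0}c_{\bomega}\widehat\Phi(\cdot-\bomega)$, which vanishes on the ball of radius $\lambda/2$. With $V$ in place of $\mu$, the two laws of $\bx$ would therefore coincide for every $\varepsilon\ge1$. Since $\mu$ is within $\zeta$ of $V$, their distance is at most $2\zeta\le e^{-2S}/4\le1/(4D)$.

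If $K<\lceil\ln D\rceil$, keep the independent coupling under hypothesis $0$. Under hypothesis $1$, use the joint law $\Phi(\bs)\,d\bs\,[\mu(d\bv)+\frac12\Xi(\bs,d\bv)]$, where
\[
\Xi(\bs,\cdot)=\mathrm{Re}\sum_{\bomega\ne\mathbf0}c_{\bomega}e^{\ii\bomega^\top\bs}(V^{\rm in}+\nu_{\bomega}).
\]
Since $\psi\ge0$, we have $\Xi(\bs,\cdot)\ge-\mu_0\ge-2\mu$, so this measure is nonnegative. By~\eqref{eq:cancel} with $\varepsilon=0$, its signal marginal is $\calP_n^1$. Since $\widehat\Phi$ vanishes on $\Lambda^*\setminus\{\mathbf0\}$, its noise marginal is $\mu$.

The two densities of $\bx$ differ by the real part of
\[
\frac12\sum_{\bomega\ne\mathbf0}c_{\bomega}e^{\ii\bomega^\top\bx}\!\int\Phi(\bx-\varepsilon\bv)e^{-\ii\varepsilon\bomega^\top\bv}d(V^{\rm in}+\nu_{\bomega}).
\]
For $\varepsilon\in\calL$, \eqref{eq:cancel} lets us replace $\Phi(\bx-\varepsilon\bv)$ by $\Phi(\bx-\varepsilon\bv)-\Phi(\bx)$. The $L^1$ norm of the difference is then at most
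\[
C_1^{d_u}\sup_{\|\bv\|\le\rho}\|\Phi(\cdot-\varepsilon\bv)-\Phi\|_1,
\]
which tends to zero as $\Phi$ is dilated. There are finitely many modalities and levels, so one dilation makes it at most $1/(4D)$ for all of them.

\emph{Step 4: the loss.} Carry out Steps 1--3 for every device, writing $\chi_n=b_n(R)/(528C_0)$ for its value of $\chi$. Under hypothesis $i\in\{0,1\}$, all devices use their hypothesis-$i$ laws. Give the samples of device $n$ the label $n$. With $\xi=L/(2\max_n\chi_n)$ and $\varphi$ equal to $\xi$ times the first coordinate of $\btheta$, define the loss for label $n$ by
\[
f(\btheta,\bu)=\xi^{-1}\bigl[\gamma_n\cos\varphi+(\bar g_n-g_n(\bu))\sin\varphi\bigr].
\]
This loss is the same under both hypotheses. It is $L$-smooth, its range has length at most $8\max_n\chi_n^2/L\le\Delta_F$, and its gradient is $1$-Lipschitz in $\bu$. Thus A1--A4 hold.

Let $\bar\gamma_t=\sum_nw_{n,t}\gamma_n$, and let $Y_t$ be the average of $\bar g_n-g_n(\bs)$ over all signals up to round $t$. Then
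\[
\|\nabla F_t(\btheta)\|=|Y_t\cos\varphi-\bar\gamma_t\sin\varphi|.
\]
The signal marginals do not depend on the modality, so the signals are independent even under adaptive sensing. Under hypothesis $i$, the variable $Y_t$ has mean $i\bar\gamma_t$. By~\eqref{eq:gap} and $D_{n,t}\ge128$, its variance is at most $\sum_nw_{n,t}^2\chi_n^2/(4D_{n,t})\le\bar\gamma_t^2/32$. Writing $\varphi_t$ for the value of $\varphi$ at $\btheta_t$, we obtain
\[
\E_i\|\nabla F_t(\btheta_t)\|^2\ge\frac{\bar\gamma_t^2}2\E_i(i\cos\varphi_t-\sin\varphi_t)^2-\frac{\bar\gamma_t^2}{32}.
\]

By Step~3, the runs of the scheme under the two hypotheses can be coupled sample by sample so that all observations and outputs agree with probability at least $3/4$. Also $\sin^2\varphi+(\cos\varphi-\sin\varphi)^2\ge1/3$ for all $\varphi$. Therefore
\[
\frac12\sum_{i=0}^1\E_i\|\nabla F_t(\btheta_t)\|^2\ge\frac{\bar\gamma_t^2}{16}-\frac{\bar\gamma_t^2}{32}\ge c\,\calE_t^s(R).
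\]
Averaging over $t$ shows that one of the two hypotheses satisfies~\eqref{eq:converse}.
\end{proof}

\section{Optimal Sensing Configuration}
Let $\mathcal G_T^\star(K)$ be the infimum, over $K$-level schemes, of the worst-case value of $\mathcal G_T$ under A1--A4. In this section all parameters other than $T$ and $K$ are fixed. We assume $\overline D_{n,t}\ge1$, $D_{n,0}\ge128$, and $b_n(1)^2\le L\Delta_F$ for all $n$ and $t$.

\begin{corollary}[Minimax sensing floor]\label{cor:minimax}
For all sufficiently large $T$ and every $1\le K\le\infty$,
\begin{align}
\frac cT\sum_{t=0}^{T-1}\calE_t^s(R^\star)\le\mathcal G_T^\star(K)\le\frac CT\sum_{t=0}^{T-1}\calE_t^s(R^\star).
\end{align}
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, apply Theorem~\ref{thm:upper} with $\eta\tau=1/(2L\sqrt T)$ and $R=\min\{K,\lceil(\ln T)/48\rceil\}$. Then $A\le e^6T^{1/8}$, so the first line of~\eqref{eq:main} is $O(T^{-1/4})$, uniformly in $K$. Since $r_j\ge r_1$, the floor $\calE_t^s(R^\star)$ is at least of order $(\ln T)^{-2}$, and it eventually dominates. Finally, $D\le N\overline D^{\max}T$ gives $R^\star\le49R$ for large $T$. As $1/r_j$ is nonincreasing, $b_n(R)\le49\,b_n(R^\star)$.
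\end{proof}

\subsection{Sensing Power}
\begin{corollary}[Removability of the floor]\label{cor:carleman}
Let $K$ depend on $T$. Then $\mathcal G_T^\star(K)\to0$ if and only if $K\to\infty$ and every device has a modality satisfying Carleman's condition
\begin{align}
\sum_{j\ge1}\bigl(\kappa_{n,j}^{(m)}\bigr)^{-1/2}=\infty.\label{eq:carleman}
\end{align}
\end{corollary}
\begin{proof}
We have $w_{n,t}\ge1/(N\overline D^{\max})$. By Corollary~\ref{cor:minimax}, convergence to zero is equivalent to $b_n(R^\star)\to0$ for every $n$. The claim now follows from~\eqref{eq:b}.
\end{proof}

With $K\le d_u$ levels, the expression minimized in~\eqref{eq:b} is at least $r_1/2$. So few levels gain at most a constant factor over plain training at full power, however much data is collected. Under~\eqref{eq:carleman}, an unbounded gain comes from sensing some rounds \emph{below} full power. A number of levels proportional to $\ln D$, all within $3.6$~dB of the maximum, is order-optimal.

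\subsection{Modality and Resolution}
The scheme of Theorem~\ref{thm:upper} keeps each device at its finest resolution and on one modality, namely a minimizer in~\eqref{eq:b}. The converse allows arbitrary switching, so combining modalities improves the worst-case floor by at most an absolute constant. For $R\le d_u$, criterion~\eqref{eq:b} agrees up to a constant factor with the alignment criterion of~\cite[Prop.~1]{KLB}. For large $R$, a modality with larger alignment and lighter tails can be better by an unbounded factor.

\section{Examples}
Consider one device with one modality, and normalize $P^{s,\max}q^{\max}=1$. Substituting into~\eqref{eq:floor} gives the following orders, where $R=\min\{K,\lceil\ln D\rceil\}$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\footnotesize
\begin{tabular}{lll}
\hline
Noise tails & $\kappa_j$ & Minimax floor\\
\hline
Bounded & $\kappa$ & $\kappa(1+R/d_u)^{-2}$\\
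Gaussian-type & $\kappa+2(j-1)\kappa'$ & $\min\{\kappa,\,d_u^2(\kappa+R\kappa')/R^2\}$\\
Exponential & $\kappa j^2$ & $\kappa(1+(\ln R)/d_u)^{-2}$\\
Heavier & $\kappa j^3$ & $\kappa$\\
\hline
\end{tabular}
\end{center}

The second class contains the noise model of~\cite{KLB}, with $\kappa=\mathrm{tr}(\bG\bSigma)$ and $\kappa'=\lambda_{\max}(\bG\bSigma)\le\kappa$. Indeed, for $X=\bv^\top\bG\bv$, Gaussian integration by parts gives $\E X^j\le(\kappa+2(j-1)\kappa')\E X^{j-1}$. For that model and $K=\infty$, Theorem~\ref{thm:upper} yields $\mathcal G_T=O(1/\ln T)$ without an unbiasedness assumption. The same holds for an unknown covariance $\bSigma(\bs)$ whose alignment and top eigenvalue obey these two bounds.

The last class has the same second-moment bound, yet its floor never vanishes, even for known signal-independent noise. Gaussian noise is thus not the worst case at a given variance for the objective~\eqref{eq:objective}, contrary to what~\cite[Remark~1]{KLB} suggests.

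\section{Conclusion}
For FL with unknown signal-dependent sensing noise, the minimax sensing floor is set by a partial Carleman sum of noise-gradient alignments. The sum is cut off at the number of power levels or at the logarithm of the sample size, whichever is smaller. Federated averaging with varied sensing power, dithering, and signed weights attains this floor up to an absolute constant. The constants have not been optimized, and the comparison in Corollary~\ref{cor:minimax} concerns long training runs. The converse is a worst case over all noise laws with the given moment bounds and all signal laws, so further knowledge of either may allow a smaller floor.

\end{document}
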